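# Coordinated path following with guiding vector fields: convergence thresholds for paths and graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinating vector field of Yao, de Marina, Sun and Cao is known to achieve path following and motion coordination if the communication graph is fixed, undirected and connected, and the paths have bounded first and second derivatives. We relax each hypothesis in turn, keeping the same field. On fixed connected undirected graphs, path following holds for all $C^2$ paths $f_i$. Coordination holds if $\int dw/(1+\|f_i'(w)\|^2)$ diverges in the direction of travel for all robots but at most one. This test is also necessary when $\|f_i''\|\le C(1+\|f_i'\|)$. On uniformly rooted switching digraphs with bounded weights and bounded, time-stamped delays, convergence is global and exponential if the gain-weighted parametric speeds are below 2 and a local gain inequality holds. The constant 2 cannot be increased. Finally, for paths with bounded first derivatives, we identify exactly the fixed digraphs on which all paths and all gains succeed.

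## I. Introduction

Robots that patrol or survey a region together must stay on their paths and keep prescribed offsets along them. The coordinating vector field of [1] does both with one communicated scalar per robot, the path parameter. This parameter responds to the robot's own error, so a reference point waits for a robot that lags. The same feedback couples path following and consensus in both directions, and consensus theorems therefore do not transfer automatically. This paper studies which paths and networks the coupled system tolerates.

**Related work:** The closest result is [1, Theorem 1], which builds on the single-robot field of [2]. It gives global asymptotic convergence on a fixed connected undirected graph, for paths with bounded first and second derivatives. The design has since been extended to surfaces [3], generalized formations [4] and curvature-constrained robots [5], all with undirected graphs. Exponential convergence was recently proved for two different fields. One guides a single robot [6]. The other uses one parameter shared by the whole team, with error dynamics independent of that parameter [7].

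Communication losses, delays and time-varying digraphs have been treated for other coordinated path-following controllers [8], [9], and for linear consensus [10]. Our contraction argument follows the convex-hull method of [10]. Our energy balance is in the spirit of passivity-based synchronization [11]. Symmetrizable Laplacians are known to play a special role in the phase analysis of heterogeneous linear networks [12]. To our knowledge, the conditions below are new for the field of [1].

**Contributions:**

1. On undirected graphs, we replace both derivative bounds of [1] by an integral test, from which one robot is exempt. The test is necessary and sufficient in a class that contains all polynomial paths and all paths with bounded second derivative (Theorem 1).
2. We prove global exponential convergence on uniformly rooted switching digraphs with bounded, time-stamped delays. Each robot must satisfy a speed bound and a gain bound, neither of which involves the team size or the delays. The constant in the speed bound is optimal (Theorem 2).
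3. For bounded first derivatives, every fixed rooted digraph gives exponential convergence when the coordination gain is small. Convergence holds for all such paths and all gains exactly when the graph also satisfies Kolmogorov's cycle condition (Theorem 3). In particular, the convergence in [1, Theorem 1] is exponential.

As in [1, Theorem 1], all results concern the integral curves of the field.

**Notations:** There are $N\ge2$ robots in $\mathbb R^n$, $n\ge2$. A vector symbol without its robot index denotes the stacked vector. The positive constants $c,C$ may change from line to line. We write $L^p$ for $L^p(0,\infty)$ and $\iota$ for the imaginary unit.

**Graphs:** The node set is $\mathcal V=\{1,\dots,N\}$. The weight $a_{ij}\ge0$ is positive when Robot $i$ receives from Robot $j$, and $a_{ii}=0$. The Laplacian is given by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. A graph is *undirected* if $a_{ij}=a_{ji}$. It is *rooted* if information from some node can reach every node, in which case $\ker L$ consists of the constant vectors.

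## II. Preliminaries

Robot $i$ has position $x_i\in\mathbb R^n$, virtual coordinate $w_i\in\mathbb R$ and desired path $f_i\in C^2(\mathbb R,\mathbb R^n)$. Its path-following error is $\Phi_i=x_i-f_i(w_i)$. A reference configuration $w^*$ defines the offsets $\Delta_{ij}=w_i^*-w_j^*$. The integral curves of the field of [1] satisfy

$$
\begin{aligned}
\dot x_i&=(-1)^nf_i'(w_i)-K_i\Phi_i,\\
\dot w_i&=(-1)^n+f_i'(w_i)^\top K_i\Phi_i+u_i,\\
u_i&=-k_c\sum\nolimits_ja_{ij}(w_i-w_j-\Delta_{ij}).
\end{aligned}\tag{1}
$$

Here $k_c>0$, and $K_i$ is a diagonal matrix whose smallest diagonal entry is $\kappa_i>0$.

For odd $n$, replacing $w_i$, $w_i^*$ and $f_i(\cdot)$ by $-w_i$, $-w_i^*$ and $f_i(-\,\cdot)$ turns $(-1)^n$ into $1$. We make this change throughout, so the direction of travel is that of increasing $w_i$.

**Question:** For which paths and communication graphs does (1) achieve both path following and coordination from every initial state?

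## III. Arbitrary paths on undirected graphs

### A. Mathematical problem formulation

Define $z_i=w_i-w_i^*-t$ and the composite error
$$\boldsymbol e=(\Phi,\ z_2-z_1,\dots,z_N-z_1).$$

**Problem 1.** Ensure that every solution of (1) exists for all $t\ge0$ and meets two objectives:

1. (**Path Following**) $\Phi_i(t)\to0$ for all $i$.
2. (**Motion Coordination**) $w_i(t)-w_j(t)\to\Delta_{ij}$ for all $i,j$.

Together these say that $\boldsymbol e(t)\to0$. On a connected undirected graph, they are the objectives of [1]. Convergence is *globally exponential* if $\|\boldsymbol e(t)\|\le Ce^{-ct}\|\boldsymbol e(0)\|$, with $c,C$ independent of the solution.

**Definition 1.** Let $\lambda_i(w)=1+\|f_i'(w)\|^2$. Robot $i$ is *stiff* if $\int_0^\infty dw/\lambda_i(w)<\infty$.

No robot is stiff under the hypotheses of [1].

### B. Error dynamics and energy balance

Write $g_i=f_i'(w_i)$ and $v_i=\dot z_i$. Then $u=-k_cLz$, and (1) gives

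$$
\dot\Phi_i=-K_i\Phi_i-g_iv_i,\qquad v_i=g_i^\top K_i\Phi_i+u_i.\tag{2}
$$

Set $E_i=\frac12\Phi_i^\top K_i\Phi_i$ and $D_i=\|K_i\Phi_i\|^2+v_i^2$. From (2) and the Cauchy–Schwarz inequality,

$$
\dot E_i=u_iv_i-D_i,\qquad u_i^2\le\lambda_i(w_i)D_i.\tag{3}
$$

### C. Convergence analysis

**Theorem 1.** *Let the graph be fixed, undirected and connected. Let the $C^2$ paths and the gains be arbitrary.*

1. *Every solution exists for all $t\ge0$ and satisfies $\Phi(t)\to0$. Every difference $w_i(t)-w_j(t)$ has a finite limit.*
2. *If at most one robot is stiff, then (1) solves Problem 1.*
3. *If two robots are stiff and their paths satisfy*
$$\|f_i''(w)\|\le C(1+\|f_i'(w)\|),\qquad w\in\mathbb R,\tag{4}$$
*then motion coordination fails on a nonempty open set of initial states.*

*Proof.* **Step 1: path following.** We start from the quadratic form associated with the composite error and gains of [1],
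$$V=\sum\nolimits_iE_i+\tfrac{k_c}2z^\top Lz.$$
Put $V_0=V(0)$ and $D=\sum_iD_i$. By (3), $\dot V=-D$. Hence $\Phi$ and $u$ are bounded, $\int D\,dt\le V_0$, and $\|z(t)-z(0)\|\le\sqrt{tV_0}$. Solutions therefore exist for all $t\ge0$, and $w_i(t)\to\infty$. Moreover,
$$E_i\in L^1\cap L^\infty,\qquad D_i\in L^1,\qquad \dot u=-k_cLv\in L^2.\tag{5}$$

The function $V$ is uniformly continuous because it converges. So is $z^\top Lz$, whose derivative lies in $L^2$. Thus $\sum_iE_i$ is uniformly continuous and integrable, and Barbalat's lemma gives $\Phi\to0$.

**Step 2: a persistent input freezes $z_i$.** Fix $\epsilon>0$. If $|u_i|\ge\epsilon$ on $[s,t]$, then dividing the identity in (3) by $u_i$ and integrating by parts gives
$$
z_i(t)-z_i(s)=\Big[\frac{E_i}{u_i}\Big]_s^t+\int_s^t\Big(\frac{D_i}{u_i}+\frac{E_i\dot u_i}{u_i^2}\Big)d\tau.\tag{6}
$$
By (5), $E_i\dot u_i\in L^1$. Since also $E_i\to0$, the right side tends to zero as $s\to\infty$, uniformly over such intervals.

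**Step 3: $u$ converges.** Among the limit points of $u(t)$, choose $\bar u$ whose support $S$ has the largest size. If $S$ is empty, then $u\to0$.

Suppose that $S$ is nonempty and $u\not\to\bar u$. For a sufficiently small $\epsilon\le\frac12\min_{i\in S}|\bar u_i|$, there are intervals $[s_l,t_l]$, with $s_l\to\infty$, such that
$$u(s_l)\to\bar u,\qquad \|u-\bar u\|\le\epsilon\ \text{ on }[s_l,t_l],\qquad \|u(t_l)-\bar u\|=\epsilon.$$
Along a subsequence, $u(t_l)\to\hat u\ne\bar u$. The support of $\hat u$ contains $S$, so it equals $S$ by maximality.

Let $p_l=z(t_l)-z(s_l)$. By Step 2, its entries in $S$ tend to zero. Since $Lp_l$ is bounded and the graph is connected, $p_l$ is bounded. A subsequential limit $p$ vanishes on $S$, while $-k_cLp=\hat u-\bar u$ vanishes outside $S$. Hence $p^\top Lp=0$, so $Lp=0$, contradicting $\hat u\ne\bar u$.

Thus $u\to\bar u$, and all differences $z_i-z_j$ converge. This proves statement 1.

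**Step 4: the integral test.** Let $\Lambda_i(t)=\int_0^t ds/\lambda_i(w_i(s))$. Since $\dot w_i=1+v_i$ and $\lambda_i\ge1$,
$$
\left|\int_{w_i(0)}^{w_i(t)}\frac{dw}{\lambda_i(w)}-\Lambda_i(t)\right|
=\left|\int_0^t\frac{v_i}{\lambda_i}\,ds\right|
\le\frac{\Lambda_i(t)+V_0}2.\tag{7}
$$
If $\bar u_i\ne0$, then (3) gives $\Lambda_i(\infty)<\infty$, and (7) shows that Robot $i$ is stiff. Because $\sum_i\bar u_i=0$, a nonzero $\bar u$ requires at least two stiff robots. This proves statement 2.

**Step 5: necessity.** Let Robots 1 and 2 be stiff and satisfy (4), and take $i\in\{1,2\}$. The constants in this step do not depend on the initial state. By (4), $|\lambda_i'|\le C\lambda_i$. Thus $1/\lambda_i$ is Lipschitz and integrable on $[0,\infty)$, so it tends to zero.

Differentiating $v_i$ in (2) gives
$$
\dot v_i=-(g_i^\top K_ig_i)v_i+(1+v_i)f_i''(w_i)^\top K_i\Phi_i-g_i^\top K_i^2\Phi_i+\dot u_i.
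$$
We have $g_i^\top K_ig_i\ge\kappa_i(\lambda_i-1)$ and $\|\Phi_i\|+|v_i|+|\dot u_i|\le C\sqrt D$. Therefore, almost everywhere,
$$
\frac d{dt}\frac{|v_i|}{\lambda_i}\le-\kappa_i|v_i|+C\sqrt{D/\lambda_i}+CD.
$$
Put $J_i=\int_{w_i(0)}^\infty dw/\lambda_i$. Then (7) gives $\Lambda_i(\infty)\le2J_i+V_0$, and (2) gives $|v_i(0)|\le C\sqrt{\lambda_i(w_i(0))V_0}$. Integrating and using Cauchy–Schwarz, we obtain
$$
\int_0^\infty|v_i|\,dt\le C\sqrt{V_0}\Big(\lambda_i(w_i(0))^{-1/2}+\sqrt{J_i}+\sqrt{V_0}\Big).\tag{8}
$$

Take $\Phi(0)=0$, $z_1(0)=W+\epsilon$, and $z_j(0)=W$ for $j\ne1$. Then $V_0=k_cL_{11}\epsilon^2/2$. Choose $\epsilon>0$ small and then $W$ large, so that the right side of (8) is below $\epsilon/3$ for $i=1,2$. The two bounds sum to less than $|z_1(0)-z_2(0)|$, so $z_1-z_2$ cannot tend to zero. This strict inequality persists for nearby initial states. ∎

**Remark 1.** The test concerns the parameterization rather than the geometric curve. It is passed whenever $\|f_i'(w)\|^2=O(w\log w)$ as $w\to\infty$, whatever the size of $f_i''$.

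## IV. Directed and switching communication

In this section all $f_i'$ are bounded, and no bound on $f_i''$ is imposed. The right side of (2) then grows at most linearly in $(\Phi,z)$, so solutions exist for all $t\ge0$. The same holds with the delays introduced next.

### A. Switching graphs with delays

Let the weights $a_{ij}(t)\ge0$ and delays $\tau_{ij}(t)\in[0,\bar\tau]$ be measurable. Messages carry time stamps, and Robot $i$ uses $w_j(t-\tau_{ij})+\tau_{ij}$ in place of $w_j(t)$. Equations (2) and (3) remain valid with
$$u_i=k_c\sum\nolimits_ja_{ij}(t)\big(z_j(t-\tau_{ij}(t))-z_i(t)\big).$$
Initial data are continuous on $[-\bar\tau,0]$.

**Assumption 1** (uniform rootedness). There are constants $d_i$ with $\sum_ja_{ij}(t)\le d_i$. There are also $T,\delta>0$ such that, for each $t\ge0$, the links with $\int_t^{t+T}a_{ij}\,ds\ge\delta$ form a rooted graph.

Define the *gain-weighted parametric speed*
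$$
\Gamma_i=\sup_w\sqrt{f_i'(w)^\top K_if_i'(w)/\kappa_i},
$$
and let $\hat\Gamma_i=\max\{1,\Gamma_i\}$. For $K_i=\kappa_iI$, we have $\Gamma_i=\sup\|f_i'\|$.

The following change of variable is used in the sharpness part of Theorem 2 and again in Theorem 3. We omit the robot index.

**Lemma 1.** *For bounded continuous $g$, the equation*
$$\dot q=K(q-\mu g),\qquad \mu=1-g^\top q,$$
*has a unique bounded solution on $[0,\infty)$. Its bound depends only on $K$ and $\sup\|g\|$. With $\psi=\frac12q^\top K^{-1}q$, every solution of (2) with this $g$ satisfies*
$$
\frac d{dt}(z+q^\top\Phi)=\mu u,\qquad \dot\psi=\|q\|^2+\mu^2-\mu.\tag{9}
$$
*If $g$ is periodic, then $q$ has the same period and $\|q\|^2\le1/4$ wherever $\psi$ is maximal.*

*Proof.* The homogeneous equation $\dot q=K(I+gg^\top)q$ gives $\dot\psi\ge2\kappa\psi$. Its transition matrix $\Psi(t,s)$ therefore decays exponentially in $s-t\ge0$. The unique bounded solution is $q(t)=\int_t^\infty\Psi(t,s)Kg(s)\,ds$, and uniqueness gives periodicity. Next,
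$$\frac d{dt}(z+q^\top\Phi)=v-\mu g^\top K\Phi-(1-\mu)v=\mu u.$$
Finally, $\dot\psi=\|q\|^2-\mu(1-\mu)$. At a maximum of $\psi$, this gives $\|q\|^2=\mu(1-\mu)\le1/4$. ∎

**Theorem 2.**

1. *Suppose that Assumption 1 holds and, for every $i$,*
$$\Gamma_i<2,\qquad k_cd_i<\kappa_i\hat\Gamma_i(2-\hat\Gamma_i).\tag{10}$$
*Then $\|\boldsymbol e(t)\|\le Ce^{-ct}e_0$, where $e_0$ is the maximum of $\|\Phi_i(s)\|+|z_i(s)-z_j(s')|$ over all $i,j$ and $s,s'\in[-\bar\tau,0]$. The constants depend only on $N,T,\delta,\bar\tau,d_i,\Gamma_i$ and the gains.*
2. *Let $\Gamma>2$ and $k,k_c>0$ be arbitrary, with $N=2$ and $K_1=K_2=kI$. There are a common smooth closed path with $\sup\|f'\|=\Gamma$, a delay-free link $a_{12}(t)=a_{21}(t)\in\{0,1\}$ satisfying Assumption 1, and a solution with $\boldsymbol e(t)\not\to0$.*

*Proof of statement 1.* We attach an interval to each robot and show that the convex hull of these intervals contracts.

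**Step 1: the intervals.** By (10), we can choose $b_i\in(\Gamma_i,2)$ with
$$h_i:=\kappa_ib_i(2-b_i)>k_cd_i.$$
Omit the index $i$. Put $r=\sqrt{2E/\kappa}$ and $\gamma=g^\top K\Phi/(\kappa r)$, with $\gamma=0$ when $r=0$. Then $|\gamma|\le\Gamma$. Since $\|K\Phi\|^2\ge\kappa^2r^2$, equation (2) gives, almost everywhere,
$$v=\kappa\gamma r+u,\qquad \dot r\le-\kappa r-\gamma v.$$
Here we used that $\dot r=0$ almost everywhere on $\{r=0\}$.

Define $y^\pm=z\pm r/b$ and $\theta^\pm=1\mp\gamma/b$. Then $\theta^\pm\in[\theta_0,2]$, where $\theta_0=\min_i(1-\Gamma_i/b_i)>0$. Substituting $\gamma=b(1-\theta^+)$ gives
$$
\dot y^+\le\theta^+v-\frac{\kappa r}b
=\theta^+u-\frac{\kappa r}b\Big((1-b\theta^+)^2+\theta^+b(2-b)\Big).
$$
Drop the square, and argue symmetrically for $y^-$. With $\hat z_i=z_i+u_i/h_i$, we obtain
$$
\dot y_i^+\le\theta_i^+h_i(\hat z_i-y_i^+),\qquad
\dot y_i^-\ge\theta_i^-h_i(\hat z_i-y_i^-).\tag{11}
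$$
Because $h_i>k_cd_i$, the point $\hat z_i$ is a convex combination of $z_i$ and the delayed $z_j$. The weight on $z_i$ is at least $1-k_cd_i/h_i>0$.

**Step 2: the hull does not grow.** Let $\overline M(t)$ be the maximum of all $y_i^+$ on $[t-\bar\tau,t]$, and $\underline M(t)$ the minimum of all $y_i^-$ there.

Fix $t_0\ge0$ and $M>\overline M(t_0)$. Until some $y_j^+$ reaches $M$, we have $\hat z_i\le M$, and hence
$$\frac d{dt}(M-y_i^+)\ge-2h_i(M-y_i^+).$$
So $M$ is never reached, and $\overline M$ is nonincreasing. Likewise, $\underline M$ is nondecreasing.

**Step 3: the hull contracts.** Put
$$W=\overline M(t_0)-\underline M(t_0),\qquad \alpha_i^+=\overline M(t_0)-y_i^+,\qquad \alpha_i^-=y_i^--\underline M(t_0).$$
The functions $\alpha_i^\pm$ are nonnegative from time $t_0-\bar\tau$ on. By (11), there are constants $A>0$ and $\epsilon\in(0,1)$, independent of $t_0$, such that for $t\ge t_0$,
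$$
\begin{aligned}
\dot\alpha_i^+&\ge-A\alpha_i^++\epsilon\Big(\overline M(t_0)-z_i+\sum\nolimits_ja_{ij}\alpha_j^+(t-\tau_{ij})\Big),\\
\dot\alpha_i^-&\ge-A\alpha_i^-+\epsilon\Big(z_i-\underline M(t_0)+\sum\nolimits_ja_{ij}\alpha_j^-(t-\tau_{ij})\Big).
\end{aligned}\tag{12}
$$
Adding these inequalities shows that $\alpha_i^++\alpha_i^-\ge\epsilon e^{-A}W$ at $t_1=t_0+1$.

Let $T'=T+\bar\tau$ and $\eta_1=\epsilon e^{-A}/2$. For $l\ge1$, define
$$
t_{l+1}=t_l+T',\qquad \eta_{l+1}=\eta_l\min\{1,\epsilon\delta\}e^{-2AT'},\qquad
I_l^\pm=\{i:\alpha_i^\pm(t_l)\ge\eta_lW\}.
$$
Then $I_1^+\cup I_1^-=\mathcal V$. If $j\in I_l^\pm$, then $\alpha_j^\pm\ge e^{-AT'}\eta_lW$ on $[t_l,t_{l+1}]$, so $j\in I_{l+1}^\pm$. By (12), $I_{l+1}^\pm$ also contains every $i$ with $\int_{t_l+\bar\tau}^{t_{l+1}}a_{ij}\,dt\ge\delta$.

A root for the window $[t_l+\bar\tau,t_{l+1}]$ lies in $I_l^+$ or in $I_l^-$. That set gains an element unless it already equals $\mathcal V$. Since $|I_1^+|+|I_1^-|\ge N$, one of $I_N^\pm$ equals $\mathcal V$. It follows that
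$$\overline M(t_{N+1})-\underline M(t_{N+1})\le(1-\eta_{N+1})W.$$
Iterating proves the claim, because $\|\boldsymbol e\|\le C(\overline M-\underline M)$ and $\overline M(0)-\underline M(0)\le Ce_0$. ∎

*Proof of statement 2.* We construct a path on which the factor $\mu$ of Lemma 1 changes sign. Communicating where $\mu<0$ then increases the disagreement.

**Step 1: the path.** Take a smooth closed curve containing a sufficiently long straight segment with unit direction $\nu$. For $\ell>1$, choose a smooth regular parameterization of period $P>\ell$ such that $\|f'\|\le\Gamma$ and $f'(w)=s(w)\nu$ on $[0,\ell]$. Arrange that $s(0)=\Gamma$ and $s=1$ on $[1/\ell,\ell]$.

Apply Lemma 1 with $g=f'$, using $w$ as time. Since $K=kI$, we have $\|q\|\le1/2$ everywhere. On $[0,\ell]$, the function $\chi=\nu^\top q$ satisfies $\chi'=k((1+s^2)\chi-s)$. Consequently,
$$
|\chi(1/\ell)-\tfrac12|\le e^{-2k(\ell-1/\ell)},\qquad
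|\chi(0)-\chi(1/\ell)|\le\frac{k(1+\Gamma)^2}{2\ell}.
$$
As $\ell\to\infty$, we get $\mu(0)\to1-\Gamma/2$ and $\mu(1/\ell)\to1/2$. Fix $\ell$ so that $\mu(0)<0<\mu(1/\ell)$.

**Step 2: one lap.** Let $w^*=0$. Near $\boldsymbol e=0$ we have $\dot w_1\in[1/2,2]$, so $w=w_1$ can serve as the independent variable. During the lap $0\le w\le P$, let the link weight $a$ be the indicator of $[w_0,w_0+\eta]$, where $w_0\in\{0,1/\ell\}$ and $\eta>0$ is small.

Use the error coordinates $\Phi$ and
$$y=z_2-z_1+q(w)^\top(\Phi_2-\Phi_1).$$
The linearization at $\boldsymbol e=0$ is (2) with $g_1=g_2=f'(w)$. By (9), it satisfies
$$y'=-2k_ca\mu(z_2-z_1),\qquad \Phi_i'=-k(I+f'f'^\top)\Phi_i-f'u_i.$$
For initial data in the cone $\mathcal C=\{y>0,\ \|\Phi\|\le\sqrt\eta\,y\}$, integration gives
$$
\begin{aligned}
y(P)&=\big(1-2k_c\mu(w_0)\eta+O(\eta^{3/2})\big)y(0),\\
\|\Phi(P)\|&\le\big(e^{-kP}\sqrt\eta+O(\eta)\big)y(0).
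\end{aligned}
$$
Fix $\eta$ small. Both linear lap maps then send $\mathcal C$ into its interior. They multiply $y$ by a factor in $(1,2)$ if $w_0=0$, and in $(1/2,1)$ if $w_0=1/\ell$.

These inequalities are strict on the compact section $\mathcal C\cap\{y=1\}$, and the nonlinear lap maps differ from the linear ones by $o(\|\boldsymbol e\|)$. Hence the nonlinear maps have the same properties on $\mathcal C\cap\{y\le2\epsilon\}$, for some small $\epsilon>0$.

**Step 3: the signal.** Start at $w_1=0$, $\Phi=0$, $y=\epsilon$. At the beginning of each lap, choose $w_0=0$ if $y<\epsilon$, and $w_0=1/\ell$ otherwise. Then $y\in[\epsilon/2,2\epsilon]$ at the beginning of every lap, so $\boldsymbol e\not\to0$.

This solution defines $a$ as a function of time. Each lap lasts at most $2P$, and the link is active for at least $\eta/2$ of that time. Assumption 1 therefore holds with $T=4P$ and $\delta=\eta/2$. ∎

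**Remark 2.** For arc-length parameterizations and $K_i=\kappa_iI$, condition (10) is simply $k_cd_i<\kappa_i$. Any paths with bounded first derivatives meet the speed bound after replacing $f_i(w)$ by $f_i(\beta w)$ and $w^*$ by $w^*/\beta$, for small $\beta>0$. This preserves the curves and the formation, and multiplies the nominal speeds by $\beta$. The same rescaling is suggested in [1] to avoid actuator saturation.

### B. Fixed directed graphs

On a fixed graph without delays, the speed threshold is not needed. Call a graph *cycle-symmetric* if, for all distinct nodes $i_1,\dots,i_l$ with $l\ge3$,
$$
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_li_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_l}.\tag{13}
$$
This is Kolmogorov's condition from the theory of reversible Markov chains [13]. For weights in $\{0,1\}$, it says that every link on a directed cycle is bidirectional. It holds for undirected graphs, acyclic digraphs and one-way cascades of undirected groups.

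The next lemma is a special case of the characterization of real stable matrices in [14], [15]. We include a direct proof.

**Lemma 2.** *If (13) fails, there are $H_1,\dots,H_N\in\mathbb C$ with positive imaginary parts such that $L+\operatorname{diag}(H_i)$ is singular.*

*Proof.* Label a shortest violating cycle $S=\{1,\dots,l\}$, with indices modulo $l$, so that $\prod_ja_{j,j+1}>\prod_ja_{j,j-1}$.

This cycle has no chord. To see this, suppose that $a_{ji}>0$ for nonconsecutive $i,j$. Let $Q_1,Q_2>0$ be the forward products along the cycle from $i$ to $j$ and from $j$ to $i$. Let $Q_1',Q_2'$ be the corresponding reverse products. Minimality gives
$$Q_1a_{ji}=Q_1'a_{ij},\qquad Q_2a_{ij}=Q_2'a_{ji}.$$
Hence $a_{ij}>0$ and $Q_1Q_2=Q_1'Q_2'$, a contradiction.

Since $\prod_j(a_{j,j-1}/a_{j,j+1})<1$, there are numbers $\sigma_j>0$ with $a_{j,j+1}\sigma_j>a_{j,j-1}\sigma_{j-1}$ for every $j$. Choose $p\in\mathbb C^l$ with $\operatorname{Im}(\bar p_jp_{j+1})=\sigma_j$, as follows. Give $p_j$ the argument $\pi j/l$ for $j<l$, and choose the moduli successively. The two remaining real equations determine $p_l$, because $p_1$ and $p_{l-1}$ are linearly independent over $\mathbb R$.

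Set $H_j=-(L_{SS}p)_j/p_j$ for $j\in S$. Then $L_{SS}+\operatorname{diag}(H_j)$ is singular, and
$$|p_j|^2\operatorname{Im}H_j=a_{j,j+1}\sigma_j-a_{j,j-1}\sigma_{j-1}>0.$$

Finally, put $H_i=\iota R$ outside $S$, and regard $(H_j)_{j\in S}$ as variables. As $R\to\infty$, the polynomials $(\iota R)^{l-N}\det(L+\operatorname{diag}(H_i))$ converge locally uniformly to $\det(L_{SS}+\operatorname{diag}(H_j))$. This nonzero polynomial has a zero in the product of the open upper half-planes. By Hurwitz's theorem, so do the approximating polynomials for large $R$. ∎

**Theorem 3.** *Let the digraph be fixed, without delays, and consider paths with bounded first derivatives.*

1. *If the graph is rooted, then for any such paths and any $K_i$ there is $k_c^*>0$ such that convergence is globally exponential for $0<k_c<k_c^*$. If it is not rooted, no gains solve Problem 1.*
2. *If the graph is rooted and cycle-symmetric, convergence is globally exponential for all such paths and all gains.*
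3. *If the graph is rooted but not cycle-symmetric, there are circular paths and gains for which $\boldsymbol e(t)\not\to0$ from almost every initial state.*

*Proof of statement 1.* A graph that is not rooted has two disjoint nonempty groups that receive nothing from outside. Start with $\Phi=0$, with $z=0$ on one group and $z=1$ on the other. These values persist on both groups, so coordination fails.

Now let the graph be rooted. Apply Lemma 1 to each $g_i(t)$ along a solution. The constants below are independent of that solution and of $k_c\le1$. Set
$$y_i=z_i+q_i^\top\Phi_i+\psi_iu_i,\qquad m_i=\mu_i^2+\|q_i\|^2.$$
By (9), $\dot y_i=m_iu_i+\psi_i\dot u_i$. Also $1=(\mu_i+g_i^\top q_i)^2\le\lambda_im_i$, so $c\le m_i\le C$.

Write $[y]=\max_iy_i-\min_iy_i$. Both $\|y-z\|$ and $\|v\|$ are at most $C(\|\Phi\|+\|u\|)$. Since $u=-k_cLz$, for small $k_c$ we obtain
$$
\begin{gathered}
\|u\|\le Ck_c([y]+\|\Phi\|),\\
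\dot y=-k_c\operatorname{diag}(m_i)Ly+\varrho,\qquad \|\varrho\|\le Ck_c(\|\Phi\|+k_c[y]).
\end{gathered}
$$

In the time variable $k_ct$, the weights $m_ia_{ij}$ satisfy Assumption 1 with uniform constants. The unforced equation therefore satisfies $[y(t)]\le Ce^{-ck_c(t-s)}[y(s)]$. This classical estimate is the special case of Theorem 2 with constant $f_i$, $\Phi=0$ and large $K_i$. From (2), we also have
$$\|\Phi(t)\|\le Ce^{-ct}\|\Phi(0)\|+C\int_0^te^{-c(t-s)}\|u(s)\|\,ds.$$

Use the same $c$ in both estimates. Let $Y$ and $F$ be the suprema of $e^{ck_cs/2}[y(s)]$ and $e^{ck_cs/2}\|\Phi(s)\|$ over $0\le s\le t$. Variation of constants gives
$$Y\le C[y(0)]+C(F+k_cY),\qquad F\le C\|\Phi(0)\|+Ck_c(Y+F).$$
For small $k_c$, these imply $Y+F\le C([y(0)]+\|\Phi(0)\|)$. The claim follows because $[y]+\|\Phi\|$ is comparable to $\|\boldsymbol e\|$. ∎

*Proof of statement 2.* Order the strongly connected components $S_1,S_2,\dots$ so that each receives only from itself and earlier ones. By (13), links inside a component $S=S_l$ are bidirectional. Choose $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ along a spanning tree of $S$. Condition (13) extends this equality to every link in $S$.

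Let $\Pi=\operatorname{diag}(\pi_i)_{i\in S}$. The matrix $B=\Pi L_{SS}$ is a connected undirected Laplacian plus a nonnegative diagonal matrix. For $l>1$ the diagonal part is nonzero, by rootedness, so $B$ is positive definite. For $l=1$ we have $\Pi u_S=-k_cBz_S$. In both cases, $\Pi u_S$ lies in the range of $B$. With $B^\dagger$ the pseudoinverse,
$$
V_l=\sum_{i\in S}\pi_iE_i+\frac1{2k_c}(\Pi u_S)^\top B^\dagger(\Pi u_S)
$$
is therefore comparable to $\|\Phi_S\|^2+\|u_S\|^2$. By (2) and (3), it is also comparable to $\sum_{i\in S}D_i$.

The vector $\Pi\dot u_S$ equals $-k_cBv_S$ plus a linear function of the $v_j$ in earlier components. Using (3) and then Young's inequality,
$$
\dot V_l\le-\sum_{i\in S}\pi_iD_i+C\sqrt{V_l}\sum_{j<l}\sqrt{V_j}
\le-cV_l+C\sum_{j<l}V_j.
$$
For small $\epsilon>0$, the sum $\sum_l\epsilon^lV_l$ decays exponentially. It is comparable to $\|\boldsymbol e\|^2$, since the graph is rooted. ∎

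*Proof of statement 3.* Identify the first two coordinates with $\mathbb C$. Take $f_i(w)=(\rho_i/\omega_i)e^{\iota\omega_iw}$ with $\rho_i,\omega_i>0$, and $K_i=kI$. Any further coordinates decouple and decay.

Writing $\Phi_i=\iota e^{\iota\omega_iw_i}(\alpha_i+\iota\beta_i)$ turns (2) into
$$
\begin{aligned}
\dot\alpha_i&=-k\alpha_i+\omega_i(1+v_i)\beta_i-\rho_iv_i,\\
\dot\beta_i&=-k\beta_i-\omega_i(1+v_i)\alpha_i,\\
\dot z_i&=v_i=k\rho_i\alpha_i-k_c(Lz)_i.
\end{aligned}\tag{14}
$$
This is a smooth autonomous system in $\alpha$, $\beta$ and the differences $z_i-z_1$. Its origin corresponds to $\boldsymbol e=0$.

Substitute a solution proportional to $e^{st}$, $\operatorname{Re}s>0$, into the linearization, and put $\zeta=s+k$. Eliminating $\alpha$ and $\beta$ leaves
$$
sM_iz_i+k_c(Lz)_i=0,\qquad M_i=1+\frac{k\rho_i^2}{\zeta+\omega_i^2/\zeta}.\tag{15}
$$
Suppose that $0<\arg\zeta<\pi/2$. As $\rho_i$ and $\omega_i$ vary, $1/(M_i-1)$ runs through all positive combinations of $\zeta$ and $\bar\zeta$. Thus $M_i-1$ can be any nonzero number with $|\arg(M_i-1)|<\arg\zeta$.

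Take the $H_i$ of Lemma 2, and fix $k_c$ with $k_c\operatorname{Im}H_i>1$ for all $i$. Put $s=k+\iota$. As $k\downarrow0$, we have $\arg\zeta\to\pi/2$, while $k_cH_i/s-1$ tends to a number with positive real part. For small $k$, we can therefore choose the circles so that $sM_i=k_cH_i$ for all $i$.

Equation (15) then has a nonzero solution $z$, which is not constant because $H_i\ne0$. Hence $s$ is an unstable eigenvalue at the origin of the error system.

We now use the center-stable manifold theorem [16, Theorem III.7]. If the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus above one, then the points whose forward orbits stay sufficiently near the fixed point lie in a $C^1$ disc of positive codimension. Apply this to the time-one map of the error system. Every orbit converging to the origin eventually enters the disc. The disc and its countably many preimages have measure zero.

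Finally, the change from the original state to the error coordinates together with $w_1$ is a diffeomorphism. The convergent initial states of (1) thus form a null set. ∎

## V. Examples

### A. Unbounded paths

On a connected undirected graph, let all robots follow
$$f(w)=\big(w,(1+w^2)^{p/2}\big),\qquad p>0.$$
Condition (4) holds, and the robots are stiff exactly when $p>3/2$. By Theorem 1, Problem 1 is solved if and only if $p\le3/2$, whatever the gains. The hypotheses of [1] cover only $p\le1$. On the parabola $p=2$, the robots always converge to the path, but an open set of initial states leads to wrong offsets.

### B. A directed ring

Let four robots have $a_{i,i+1}=1$, with indices modulo 4, and no other links. They follow a common circle with $\omega^2=261$ and $\rho^2=300$, using $K_i=I$ and $k_c=26$. For $s=1+5\iota$, formula (15) gives
$$M_i=4+6\iota,\qquad sM_i=26(\iota-1).$$
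Since $1-\iota$ is an eigenvalue of $L$, the eigenvalue $s$ occurs, and convergence fails from almost every initial state.

Making the links bidirectional restores global exponential convergence with the same gains, by Theorem 3. So does parameterizing the circle by arc length and taking $k_c<1$, by Theorem 2. The second choice also tolerates bounded, time-stamped delays and any link interruptions that respect Assumption 1.

## VI. Conclusions and future work

We have extended the convergence theorem of [1] and identified three limits of its vector field. On undirected graphs, an integral test decides coordination for paths satisfying (4), and is sufficient for all $C^2$ paths. Under uniformly rooted switching, gain-weighted parametric speeds below 2 suffice with suitable local gains, and no larger constant does. On fixed digraphs, rootedness and the cycle condition characterize convergence for all gains and all paths with bounded first derivatives.

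We have not settled the boundary case $\Gamma_i=2$, the optimality of the gain bound in (10), or an exact path criterion without (4). Unbounded derivatives on directed graphs and the closed loop with saturated Dubins-type vehicles also remain open here.

## References

[1] W. Yao, H. G. de Marina, Z. Sun, and M. Cao, "Distributed coordinated path following using guiding vector fields," *Proc. IEEE ICRA*, pp. 10030–10037, 2021; arXiv:2103.12372.

[2] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, 37(4), 1206–1221, 2021.

[3] W. Yao, H. G. de Marina, Z. Sun, and M. Cao, "Guiding vector fields for the distributed motion coordination of mobile robots," *IEEE Trans. Robot.*, 39(2), 1119–1135, 2023.

[4] Y. Lu et al., "Versatile distributed maneuvering with generalized formations using guiding vector fields," arXiv:2505.05840.

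[5] Z. Xiao et al., "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266.

[6] Z. Xiao et al., "Decoupling physical speed from path parameterization in singularity-free guiding vector fields," arXiv:2609.19726.

[7] N. Ryzhov Rando, J. Hinojosa Hidalgo, J. Bautista Villar, and H. García de Marina, "Path following for formations: Guiding vector fields in relative coordinates," arXiv:2612.40231.

[8] R. Ghabcheloo, A. P. Aguiar, A. Pascoal, C. Silvestre, I. Kaminer, and J. Hespanha, "Coordinated path-following in the presence of communication losses and time delays," *SIAM J. Control Optim.*, 48(1), 234–265, 2009.

[9] H. Kang et al., "Coordinated path following of UAVs over time-varying digraphs connected in an integral sense," arXiv:2307.06553.

[10] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE CDC*, 2004.

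[11] I.-A. F. Ihle, M. Arcak, and T. I. Fossen, "Passivity-based designs for synchronized path-following," *Automatica*, 43(9), 2007.

[12] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261.

[13] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," arXiv:2205.05267.

[15] A. Al Ahmadieh, "The fiber of the principal minor map," arXiv:2309.00806.

[16] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
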